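\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\xad}{x_{\alpha}^\delta}
\newcommand{\xads}{x_{\alpha^*}^\delta}
\newcommand{\xa}{x_\alpha}
\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y_\delta}
\newcommand{\as}{\alpha^*}
\newcommand{\am}{\alpha_{\max}}
\newcommand{\MC}{{\rm MC}}
\newcommand{\pls}{\psi_{SL}}
\newcommand{\plr}{\psi_{SLR}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\scp}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp convergence rates and noise conditions\\ for the simplified L-curve method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simple-L method of Kindermann and Raik selects the Tikhonov regularization parameter without using the noise level $\delta$. For a compact operator, a nonzero solution of H\"older smoothness $0<\mu<\frac12$, and noise satisfying a Muckenhoupt-type condition, they obtained the rate $\delta^{4\mu^2/(2\mu+1)}$. We prove the faster rate $\delta^{6\mu^2/((1+\mu)(2\mu+1))}$ for the same method under a weaker noise condition. This exponent cannot be increased if the ratios of consecutive singular values are bounded away from zero. For noise with a fixed, polynomially rough direction, and under a mild restriction on the spectral gaps, we give a noise condition that is necessary and sufficient for convergence for all nonzero H\"older-smooth solutions. In the backward heat equation, where the Muckenhoupt condition fails, it holds almost surely for Gaussian noise with summable, polynomially decaying variances. The upper bounds and their sharpness extend, with other exponents, to the quasi-optimality rule and to iterated Tikhonov, asymptotic, and Landweber regularization.
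\end{abstract}

\section{Introduction}
Many heuristic parameter choice rules select the regularization parameter by minimizing a computable substitute for the error. The simple-L method, which Kindermann and Raik \cite{KR} derived from the curvature of the L-curve \cite{HaOL}, is of this type. It is to be applied to an ill-posed problem
\[ Ax=y, \]
where $A:X\to Y$ is a compact operator of infinite rank between real Hilbert spaces. The minimum-norm solution is denoted by $\xd$, and the available data are
\[ \yd=y+e,\qquad y=A\xd,\qquad \delta:=\|e\|\le 1 . \]
The noise level $\delta$ enters the analysis but not the method.

By the Bakushinskii veto \cite{Ba}, no such rule converges for all noise. A convergence theory for restricted noise was built by Kindermann and Neubauer \cite{KiNe,Ne,Ki} on inequalities of Muckenhoupt type. It gives optimal-order rates if $\xd$ satisfies an additional regularity condition, and in general suboptimal rates otherwise. The analysis of the simple-L method in \cite{KR} follows this scheme, as does the treatment of weakly bounded noise in \cite{KRweak}. For Gaussian noise, the Muckenhoupt condition holds almost surely in typical mildly ill-posed problems, but it fails almost surely if the singular values decay geometrically \cite{KPP}. Its failure for the backward heat equation is listed among the obstacles to heuristic rules in \cite[Section~2.3]{HSKR}. Other approaches use local minimizers \cite{RaHa} or study spectral cut-off in statistical models \cite{BaRe,Ja}.

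This leaves two questions about the simple-L method: what its rate is without a regularity condition, and how much of the noise condition it needs. We address both, without changing the method.

\subsection{The simple-L method for Tikhonov regularization}
Let $(\sigma_i,u_i,v_i)_{i\in\mathbb N}$ be a singular system with $Au_i=\sigma_iv_i$ and nonincreasing $\lambda_i:=\sigma_i^2>0$. We write $x_i=\scp{\xd,u_i}$ and $e_i=\scp{e,v_i}$. For $\alpha\in(0,\am]$, the Tikhonov solutions with noisy and exact data are
\[ \xad=(A^*A+\alpha I)^{-1}A^*\yd,\qquad \xa=(A^*A+\alpha I)^{-1}A^*y . \]
The formula
\[ \pls(\alpha,z)^2:=\sum_i\frac{\alpha\lambda_i}{(\alpha+\lambda_i)^3}\scp{z,v_i}^2 \]
defines a seminorm in $z\in Y$, and $\pls(\alpha,\yd)^2=-\frac\alpha2\frac{\partial}{\partial\alpha}\|\xad\|^2$. The \emph{simple-L method} takes a minimizer $\as$ of $\pls(\cdot,\yd)$ on $(0,\am]$. The \emph{simple-L ratio method} minimizes $\plr(\alpha):=\pls(\alpha,\yd)/\|\xad\|$ instead.

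As in \cite{KR}, the error will be compared with
\[ B(\alpha):=\Big(\sum_i\frac{\alpha}{\alpha+\lambda_i}x_i^2\Big)^{1/2},\qquad V(\alpha):=\|\xad-\xa\| . \]
Our smoothness assumption is that, for some $\varrho>0$ and $0<\mu\le\frac12$,
\begin{equation}\label{S}
B(\alpha)\le\varrho\,\alpha^\mu\qquad\text{for all }\alpha\in(0,\am].
\end{equation}
Since $\frac{\alpha}{\alpha+\lambda}\le(\frac\alpha\lambda)^{2\mu}$, it follows from the H\"older source condition
\begin{equation}\label{source}
\xd\in R\big((A^*A)^\mu\big).
\end{equation}
A source condition with index above $\frac12$ implies \eqref{S} with $\mu=\frac12$.

The letters $c,C$ denote positive constants that do not depend on $\alpha$ or $\delta$, and $f\asymp g$ means $cg\le f\le Cg$.

\subsection{Known rates and their improvement}
The main theorem of \cite{KR} (Theorem~2 in the arXiv version) assumes $\xd\neq0$, a source condition, and the Muckenhoupt condition $\MC_2$ recalled in Section~\ref{sec:lower}. For $\mu\le\frac12$ it states that
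\begin{equation}\label{old}
\|\xads-\xd\|\le C\delta^{\frac{4\mu^2}{2\mu+1}},
\end{equation}
and that the optimal order $\delta^{2\mu/(2\mu+1)}$ is attained under a regularity condition. We know of no later improvement of \eqref{old}.

We embed $\MC_2$ in a scale of conditions $\MC_2(\tau)$, $\tau\ge0$, which starts with $\MC_2(0)=\MC_2$ and becomes weaker as $\tau$ grows. For $\xd\ne0$ satisfying \eqref{S} and noise satisfying $\MC_2(\tau)$, Theorem~\ref{th:main} gives
\begin{equation}\label{new}
\|\xads-\xd\|\le C\Big(\delta^{\frac{6\mu^2}{(1+\mu)(2\mu+1)}}+\delta^{\frac{2\mu-\tau}{2\mu+1}}\Big).
\end{equation}
The first term dominates whenever
\begin{equation}\label{taumu}
\tau\le\frac{2\mu(1-2\mu)}{1+\mu}.
\end{equation}
Thus, for every $\mu<\frac12$, the exponent in \eqref{old} is multiplied by $\frac{3}{2(1+\mu)}>1$, while less is required of the noise.

If $\inf_i\lambda_{i+1}/\lambda_i>0$, then neither exponent in \eqref{new} can be increased (Theorem~\ref{th:sharp}). If $\log\lambda_{i+1}/\log\lambda_i\to1$ and the noise has a fixed, polynomially rough direction, then the method converges for all nonzero H\"older-smooth solutions exactly when $\MC_2(\tau)$ holds for all $\tau>0$ (Theorem~\ref{th:iff}). Section~\ref{sec:severe} verifies this condition for Gaussian noise in a class of severely ill-posed problems. The ratio method and other regularization methods are treated in Sections~\ref{sec:ratio} and~\ref{sec:other}.

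\section{Convergence theory for Tikhonov regularization}
We estimate $\pls$ from above and from below, in the manner of \cite{Ki,KR}. The upper bounds are taken from there, and short proofs are included. The new ingredients are the two lower bounds in Propositions~\ref{pr:stab} and~\ref{pr:bias}. Throughout, $\xd\neq0$ and
\[ M:=\inf_{0<\alpha\le\am}\big(B(\alpha)+V(\alpha)\big). \]

\subsection{\boldmath Upper bounds for $\pls$}
\begin{lemma}\label{le:up}
The function $B$ is nondecreasing, $V$ is nonincreasing, and
\[ \max\{\pls(\alpha,y),\|\xa-\xd\|\}\le B(\alpha)\le\|\xd\|,\qquad
\pls(\alpha,e)\le V(\alpha)\le\frac{\delta}{2\sqrt\alpha}. \]
In particular, $\inf_\alpha\pls(\alpha,\yd)\le M$. Under \eqref{S} we have $M\le C\delta^{2\mu/(2\mu+1)}$.
\end{lemma}
\begin{proof}
With $r_i=\alpha/(\alpha+\lambda_i)\in(0,1)$, the squares of $\pls(\alpha,y)$, $\|\xa-\xd\|$, and $B(\alpha)$ are
\[ \sum_i(1-r_i)^2r_ix_i^2,\qquad \sum_ir_i^2x_i^2,\qquad \sum_ir_ix_i^2 . \]
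Those of $\pls(\alpha,e)$ and $V(\alpha)$ are $\sum_i(1-r_i)^2r_ie_i^2/\lambda_i$ and $\sum_i(1-r_i)^2e_i^2/\lambda_i$. Compare the sums termwise and use $(1-r_i)^2/\lambda_i\le1/(4\alpha)$. For the last claim take $\alpha=\am\delta^{2/(2\mu+1)}$.
\end{proof}

Signal and noise may cancel in $\pls(\alpha,\yd)$. The case distinction used in \cite{KiNe,Ki} limits this effect.

\begin{lemma}\label{le:split}
For every $\alpha\in(0,\am]$,
\[ \max\{\pls(\alpha,y),\pls(\alpha,e)\}\le\pls(\alpha,\yd)+M . \]
\end{lemma}
\begin{proof}
Let $\beta\in(0,\am]$. If $\beta\ge\alpha$, then $\pls(\alpha,y)\le B(\beta)$, and if $\beta<\alpha$, then $\pls(\alpha,e)\le V(\beta)$. So the smaller of the two quantities is at most $M$. By the triangle inequality, they differ by at most $\pls(\alpha,\yd)$.
\end{proof}

\subsection{\boldmath Lower bounds for $\pls$}\label{sec:lower}
We split the noise into a low-frequency and a high-frequency part:
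\[ L(\alpha):=\sum_{\lambda_i>\alpha}\frac{e_i^2}{\lambda_i},\qquad
H(\alpha):=\frac1{\alpha^2}\sum_{\lambda_i\le\alpha}\lambda_ie_i^2 . \]
Since $\max\{\alpha,\lambda\}\le\alpha+\lambda\le2\max\{\alpha,\lambda\}$, termwise comparison gives
\begin{gather}
\tfrac14\big(L(\alpha)+H(\alpha)\big)\le V(\alpha)^2\le L(\alpha)+H(\alpha),\qquad H(\alpha)\le8\pls(\alpha,e)^2,\label{LH}\\
\pls(\theta\alpha,e)^2\le\theta^{-2}H(\alpha)+\theta L(\alpha)\qquad(0<\theta\le1).\label{shift}
\end{gather}
The condition $\MC_2$ of \cite{KiNe,KR} is $L\le C_2H$. (Counting the terms with $\lambda_i=\alpha$ in $L$ as well, as is done there, only changes $C_2$.) We allow the constant to grow with the amplification of the noise.

\begin{definition}
Let $\tau\ge0$. The noise $e$ satisfies $\MC_2(\tau)$ with constant $C_2$ if not all $e_i$ vanish and
\begin{equation}\label{MC}
L(\alpha)\le C_2H(\alpha)\Big(1+\frac{H(\alpha)}{\|e\|^2}\Big)^{\tau}\qquad\text{for all }\alpha\in(0,\am].
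\end{equation}
\end{definition}
The condition is invariant under scaling of $e$. Nothing is lost by excluding the case that all $e_i$ vanish, because $\pls(\cdot,\yd)$ is then positive and tends to zero as $\alpha\to0$, so that it has no minimizer.

\begin{proposition}\label{pr:stab}
Let $e$ satisfy $\MC_2(\tau)$. Then
\[ V(\alpha)\le C\,\pls(\alpha,e)\Big(1+\frac{\pls(\alpha,e)}{\delta}\Big)^\tau, \]
where $C$ depends only on $C_2$ and $\tau$. Moreover, $H(\alpha)\to\infty$ as $\alpha\to0$, and $\pls(\cdot,\yd)$ has a minimizer.
\end{proposition}
\begin{proof}
By \eqref{LH} and \eqref{MC}, we have $V^2\le(1+C_2)H(1+H/\delta^2)^\tau$. Now insert $H\le8\pls(\alpha,e)^2$.

As $\alpha\to0$, $L(\alpha)$ increases to $\sum_ie_i^2/\lambda_i>0$. If this sum were finite, then $H(\alpha)\le\sum_{\lambda_i\le\alpha}e_i^2/\lambda_i$ would tend to zero, contradicting \eqref{MC}. Hence $L\to\infty$, and $H\to\infty$ by \eqref{MC}. Therefore $\pls(\alpha,\yd)\ge(H(\alpha)/8)^{1/2}-\|\xd\|\to\infty$. Since $\pls(\cdot,\yd)$ is continuous, it attains its minimum.
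\end{proof}

We turn to the approximation error. The rate \eqref{old} comes from the estimates $\|\xa-\xd\|\le C\alpha^\mu$ and $\alpha\le C\pls(\alpha,y)^2$. These cannot both be tight: if $\pls(\alpha,y)$ is small, then $\xd$ has little mass on a whole range of eigenvalues below $\alpha$. The next proposition exploits this by an interpolation argument, similar to the classical one for the discrepancy principle \cite{EHN}.

\begin{proposition}\label{pr:bias}
Under \eqref{S}, for all $\alpha\in(0,\am]$,
\[ \|\xa-\xd\|\le2\varrho^{\frac1{1+\mu}}\big(\alpha\,\pls(\alpha,y)\big)^{\frac{\mu}{1+\mu}} . \]
\end{proposition}
\begin{proof}
Define $t>0$ by $\varrho\,t^{1+\mu}=\alpha\,\pls(\alpha,y)$. The claim is that $\|\xa-\xd\|\le2\varrho t^\mu$. For $t>\alpha$ it follows from $\|\xa-\xd\|\le B(\alpha)\le\varrho\alpha^\mu$.

Let $t\le\alpha$. The small eigenvalues contribute at most
\[ \sum_{\lambda_i\le t}x_i^2\le2B(t)^2\le2\varrho^2t^{2\mu} \]
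to $\|\xa-\xd\|^2$. For $\lambda>t$ we have
\[ \frac{\alpha^2}{(\alpha+\lambda)^2}=\Big(\frac{\alpha^2}{\lambda^2}+\frac\alpha\lambda\Big)\frac{\alpha\lambda^2}{(\alpha+\lambda)^3}
\le\frac{2\alpha^2}{t^2}\,\frac{\alpha\lambda^2}{(\alpha+\lambda)^3}. \]
So the remaining eigenvalues contribute at most $2\alpha^2\pls(\alpha,y)^2/t^2=2\varrho^2t^{2\mu}$.
\end{proof}

To remove the factor $\alpha$, we use a bound of the form
\begin{equation}\label{R}
\pls(\alpha,y)\ge c_0\alpha^\nu\qquad\text{for all }\alpha\in(0,\am].
\end{equation}
For $\nu=\frac12$ this is no assumption at all, because
$\pls(\alpha,y)^2\ge\alpha\|A^*A\xd\|^2/(\am+\lambda_1)^3$ and $A^*A\xd\ne0$. We also consider the regularity condition
\begin{equation}\label{reg}
\|\xa-\xd\|\le D\,\pls(\alpha,y)\qquad\text{for all }\alpha\in(0,\am].
\end{equation}
It is implied by the one in \cite{KR}, namely $\sum_{\lambda_i\le\alpha}x_i^2\le C\sum_{\lambda_i\ge\alpha}\frac\alpha{\lambda_i}x_i^2$. Indeed, the sum of these two sums bounds $\|\xa-\xd\|^2$, and the second one is at most $8\pls(\alpha,y)^2$. Finally, put
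\[ \kappa(\mu,\nu):=\frac{2\mu}{2\mu+1}\cdot\frac{\mu(1+\nu)}{\nu(1+\mu)} . \]
Then $\kappa(\mu,\frac12)$ is the first exponent in \eqref{new}, and $\kappa(\mu,\mu)$ is the optimal one. We can now prove the main theorem.

\begin{theorem}\label{th:main}
Let $\xd\neq0$ satisfy \eqref{S} with $0<\mu\le\frac12$, and let $e$ satisfy $\MC_2(\tau)$ with $\tau\ge0$. Then $\pls(\cdot,\yd)$ has a minimizer, and the following holds for every minimizer $\as$.
\begin{itemize}
\item[\rm(a)] Without further assumptions,
\[ \|\xads-\xd\|\le C\Big(\delta^{\frac{6\mu^2}{(1+\mu)(2\mu+1)}}+\delta^{\frac{2\mu-\tau}{2\mu+1}}\Big). \]
\item[\rm(b)] If \eqref{R} holds with $\mu\le\nu\le\frac12$, then
\[ \|\xads-\xd\|\le C\Big(\delta^{\kappa(\mu,\nu)}+\delta^{\frac{2\mu-\tau}{2\mu+1}}\Big). \]
\item[\rm(c)] If \eqref{reg} holds, then $\|\xads-\xd\|\le C\delta^{\frac{2\mu-\tau}{2\mu+1}}$.
\end{itemize}
The constants depend on the noise only through $C_2$ and $\tau$.
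\end{theorem}
\begin{proof}
Existence was shown in Proposition~\ref{pr:stab}. Let $\Delta=\delta^{2\mu/(2\mu+1)}$, so that $\Delta\ge\delta$. Lemmas~\ref{le:up} and~\ref{le:split} give
\begin{equation}\label{both}
\max\{\pls(\as,y),\pls(\as,e)\}\le C M\le C\Delta .
\end{equation}
By Proposition~\ref{pr:stab},
\[ \|\xads-x_{\as}\|\le C\Delta(\Delta/\delta)^\tau=C\delta^{\frac{2\mu-\tau}{2\mu+1}} . \]
Under \eqref{R} we have $\as\le C\Delta^{1/\nu}$, and Proposition~\ref{pr:bias} yields
\[ \|x_{\as}-\xd\|\le C\big(\Delta^{1+1/\nu}\big)^{\frac\mu{1+\mu}}=C\delta^{\kappa(\mu,\nu)} . \]
This proves (b), and (a) is the case $\nu=\frac12$. Under \eqref{reg}, the approximation error is at most $C\Delta$, which gives (c).
\end{proof}

\begin{remark}
For $\tau=0$, part (c) is the second statement of the theorem in \cite{KR}. Part (a) strictly improves the first statement for all $\mu<\frac12$. For instance, at $\mu=\frac14$ the rate $\delta^{1/6}$ under $\MC_2$ becomes $\delta^{1/5}$ under $\MC_2(\frac15)$. At $\mu=\frac12$ and $\tau=0$ both theorems give $\delta^{1/2}$, which cannot be improved in general by Theorem~\ref{th:sharp}.
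\end{remark}

\subsection{\boldmath Convergence for $\plr$}\label{sec:ratio}
The improved exponents carry over to the ratio method. The weaker noise condition does not.

\begin{theorem}\label{th:ratio}
Let the assumptions of Theorem~\ref{th:main} hold with $\tau=0$, and let $\delta$ be sufficiently small. Then $\plr$ has a minimizer, and {\rm(a)--(c)} hold for every minimizer.
\end{theorem}
\begin{proof}
Choose $\bar\alpha$ with $B(\bar\alpha)+V(\bar\alpha)\le2M$. For small $\delta$ we have $2M\le\|\xd\|/2$. Hence $\|x^\delta_{\bar\alpha}\|\ge\|\xd\|/2$ and $\plr(\bar\alpha)\le4M/\|\xd\|$. On the other hand,
\[ \|\xad\|\le V(\alpha)+\|\xd\|,\qquad \pls(\alpha,\yd)\ge cV(\alpha)-\|\xd\|, \]
where $c$ depends only on $C_2$, and $V(\alpha)\to\infty$ as $\alpha\to0$. Thus $\liminf_{\alpha\to0}\plr\ge c$, and a minimizer $\as$ exists for small $\delta$. It satisfies
\[ \pls(\as,\yd)\le4M\big(1+V(\as)/\|\xd\|\big). \]
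Lemma~\ref{le:split} and Proposition~\ref{pr:stab} now give $V(\as)\le CM(1+V(\as)/\|\xd\|)$. For small $\delta$ this forces $V(\as)\le\|\xd\|$, so that $\pls(\as,\yd)\le8M$. Hence \eqref{both} holds, and the proof of Theorem~\ref{th:main} applies.
\end{proof}

\begin{proposition}\label{pr:ratio}
If $A^*\yd\ne0$ and $\plr$ has a minimizer on $(0,\am]$, then $e$ satisfies $\MC_2(0)$ with some constant.
\end{proposition}
\begin{proof}
Let $\tilde L,\tilde H$ be the sums $L,H$ formed with $\yd$ in place of $e$. The minimum $b$ of $\plr^2$ lies in $(0,1]$. By \eqref{LH} and \eqref{shift}, applied to $\yd$,
\[ \tfrac b4\tilde L(\alpha)\le b\|x^\delta_{\theta\alpha}\|^2\le\pls(\theta\alpha,\yd)^2\le\theta^{-2}\tilde H(\alpha)+\theta\tilde L(\alpha). \]
The choice $\theta=b/8$ gives $\tilde L\le C\tilde H$. As in Proposition~\ref{pr:stab}, it follows that $\tilde H\to\infty$ as $\alpha\to0$. The sums formed with $y$ are at most $\|\xd\|^2$, so $L\le2\tilde L+2\|\xd\|^2$ and $\tilde H\le2H+2\|\xd\|^2$. Therefore $H\to\infty$, and $L\le CH$ on some interval $(0,\alpha_0]$. On $[\alpha_0,\am]$, the function $L$ is bounded and $H$ is bounded away from zero.
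\end{proof}

\subsection{Extension to other regularization methods}\label{sec:other}
Let now $\xad=\sum_i(1-r_\alpha(\lambda_i))\sigma_i^{-1}\scp{\yd,v_i}u_i$, where $r_\alpha(\lambda)$ is one of
\[ (1+\lambda/\alpha)^{-n},\qquad e^{-\lambda/\alpha},\qquad(1-\lambda)^{1/\alpha}. \]
These are $n$-times iterated Tikhonov regularization, asymptotic regularization, and Landweber iteration. In the last case we assume $\lambda_1\le\frac12$ and $\am=1$, and only parameters with $1/\alpha\in\mathbb N$ are admissible. For $m\in\{1,2\}$ put
\[ k_\alpha:=(1-r_\alpha)^2r_\alpha^m,\qquad
\psi(\alpha,z)^2:=\sum_i\frac{k_\alpha(\lambda_i)}{\lambda_i}\scp{z,v_i}^2 . \]
For $m=1$ this is the extension of $\pls$ proposed, without a convergence theorem, in \cite{KR}. For $m=2$ it is the quasi-optimality functional of \cite{Ne}.

We redefine $B(\alpha)^2:=\sum_ir_\alpha(\lambda_i)^mx_i^2$ and read \eqref{S}, \eqref{R}, and \eqref{reg} with this $B$, with $\psi$, and for admissible $\alpha$. The saturation index is $\nu_0:=mn/2$ for iterated Tikhonov regularization and $\nu_0:=\infty$ for the other two methods. The setting of Theorem~\ref{th:main} is $m=n=1$.

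In all cases $r_\alpha(\lambda)\in[0,1]$ is nondecreasing in $\alpha$, and for $0<\lambda\le\lambda_1$
\begin{equation}\label{filter}
\begin{gathered}
1-r_\alpha(\lambda)\asymp\min\{1,\lambda/\alpha\},\qquad r_\alpha(\lambda)\ge c\quad\text{if }\lambda\le\alpha,\\
r_\alpha(\lambda)^m\le C_\nu(\alpha/\lambda)^{2\nu}\quad\text{for every finite }\nu\in[0,\nu_0].
\end{gathered}
\end{equation}
For Landweber iteration this follows from $4^{-\lambda}\le1-\lambda\le e^{-\lambda}$ on $[0,\frac12]$. In particular, \eqref{source} implies \eqref{S} for $\mu\le\nu_0$.

\begin{theorem}\label{th:other}
For any of these methods, let $\xd\ne0$ satisfy \eqref{S} with a finite $\mu\in(0,\nu_0]$, and let $e$ satisfy $\MC_2(\tau)$. Then $\psi(\cdot,\yd)$ has a minimizer, and every minimizer satisfies
\[ \|\xads-\xd\|\le C\Big(\delta^{\kappa(\mu,\nu_0)}+\delta^{\frac{2\mu-\tau}{2\mu+1}}\Big),\qquad
\kappa(\mu,\infty):=\frac{2\mu^2}{(1+\mu)(2\mu+1)} . \]
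Parts {\rm(b)} and {\rm(c)} of Theorem~\ref{th:main} hold as well, the former for all finite $\nu\in[\mu,\nu_0]$.
\end{theorem}
\begin{proof}
Every $t\in(0,\am]$ has an admissible parameter $t'\in[t,2t]$. By \eqref{filter}, we have $V^2\asymp L+H\le\delta^2/\alpha$ and $H\le C\psi(\alpha,e)^2$. Together with $r_\alpha^2\le r_\alpha^m$, this gives Lemmas~\ref{le:up} and~\ref{le:split} and Proposition~\ref{pr:stab} by the same proofs, with other constants.

In the proof of Proposition~\ref{pr:bias}, let $t\le\alpha$. Then $\sum_{\lambda_i\le t}x_i^2\le CB(t')^2\le Ct^{2\mu}$. For $\lambda>t$ we have $1-r_\alpha(\lambda)\ge ct/\alpha$, and hence $r_\alpha(\lambda)^2\le C(\alpha/t)^2k_\alpha(\lambda)$. Thus
\[ \|\xa-\xd\|\le C\big(\alpha\,\psi(\alpha,y)\big)^{\frac\mu{1+\mu}}, \]
and (b) and (c) follow as before.

If $\nu_0<\infty$, then $k_\alpha(\lambda_i)\asymp\alpha^{2\nu_0}$ for each fixed $i$. So one nonzero coefficient of $\xd$ gives \eqref{R} with $\nu=\nu_0$. If $\nu_0=\infty$, we use $\as\le\am$ and obtain $\|x_{\as}-\xd\|\le C\Delta^{\mu/(1+\mu)}=C\delta^{\kappa(\mu,\infty)}$.
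\end{proof}

\begin{remark}
For the quasi-optimality rule with Tikhonov regularization we have $\nu_0=1$. Under $\MC_2$, the exponent $\frac{2\mu^2}{2\mu+1}$ (see \cite{KiNe} and \cite[Theorem~1]{KRweak} with $p=0$) is therefore raised to $\frac{4\mu^2}{(1+\mu)(2\mu+1)}$ for $\mu<1$.
\end{remark}

\section{Sharpness and examples}
We first construct solutions and noise for which the above exponents are attained. Then we examine the noise condition.

\subsection{Sharpness of the rates}
The following theorem covers every method of Section~\ref{sec:other}, and in particular the simple-L method for Tikhonov regularization, where $\nu_0=\frac12$.

\begin{theorem}\label{th:sharp}
Assume that $\lambda_{i+1}\ge q\lambda_i$ for some $q>0$ and all $i$. Let $\mu,\nu$ be finite.
\begin{itemize}
\item[\rm(a)] Let $0<\mu<\nu\le\nu_0$, and let $\vartheta(\delta)\to0$ as $\delta\to0$. There exist $\xd$ satisfying \eqref{source} and \eqref{R}, and a sequence of noise vectors with norms $\delta\to0$ satisfying $\MC_2(0)$ with a common constant, such that every minimizer has
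\[ \|\xads-\xd\|\ge\vartheta(\delta)\,\delta^{\kappa(\mu,\nu)} . \]
\item[\rm(b)] Let $0<\mu\le\nu_0$ and $\tau\ge0$. There exist $\xd$ satisfying \eqref{S}, \eqref{reg}, and \eqref{R} with $\nu=\mu$, and a sequence of noise vectors with norms $\delta\to0$ satisfying $\MC_2(\tau)$ with a common constant, such that every minimizer has
\[ \|\xads-\xd\|\ge c\,\delta^{\frac{2\mu-\tau}{2\mu+1}} . \]
If $\mu=\nu_0$, one can take $\xd=u_1$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Preparations.} Let $t_1=\lambda_1$, and let $t_{j+1}$ be the largest eigenvalue not exceeding $t_j/2$. Then $qt_j/2\le t_{j+1}\le t_j/2$. Put $\cS=\{t_1,t_3,\dots\}$ and $\cN=\{t_2,t_4,\dots\}$. In each of these sets, the largest element not exceeding $\alpha\in(0,\am]$ is at least $c\alpha$, and for $p>0$
\begin{equation}\label{geom}
\sum_{t\le\alpha}t^p\le C\alpha^p,\qquad\sum_{t>\alpha}t^{-p}\le C\alpha^{-p}.
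\end{equation}
For each $t=t_j$ fix one pair $u_t,v_t$ of singular vectors, with $u_{t_1}=u_1$. We take
\[ \xd=\sum_{t\in\cS}\sqrt{p_t}\,u_t,\qquad e=\sum_{t\in\cN}\sqrt{tz_t}\,v_t,\qquad p_t,z_t\ge0 . \]
Then $\delta^2=\sum tz_t$, $L(\alpha)=\sum_{t>\alpha}z_t$, and $H(\alpha)=\sum_{t\le\alpha}(t/\alpha)^2z_t$. Since $\cS$ and $\cN$ are disjoint,
\begin{align*}
\psi(\alpha,\yd)^2&=\sum_{t\in\cS}k_\alpha(t)p_t+\sum_{t\in\cN}k_\alpha(t)z_t,\\
\|\xad-\xd\|^2&=\sum_{t\in\cS}r_\alpha(t)^2p_t+\sum_{t\in\cN}(1-r_\alpha(t))^2z_t .
\end{align*}
By \eqref{filter}, $k_\alpha(t)\asymp(t/\alpha)^2$ for $t\le\alpha$, and $k_\alpha(t)\le C(\alpha/t)^{2\nu'}$ for every finite $\nu'\in[0,\nu_0]$.

The \emph{reference solution of index $\nu$} is given by $p_t=t^{2\nu}$ if $\nu<\nu_0$, and it is $u_1$ if $\nu=\nu_0$. It satisfies
\begin{equation}\label{refsol}
\psi(\alpha,y)\asymp B(\alpha)\asymp\alpha^\nu .
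\end{equation}
For $\nu<\nu_0$, the upper bound follows from \eqref{geom} and \eqref{filter} with an index larger than $\nu$, and the lower bound comes from the largest $t\le\alpha$. For $\nu=\nu_0$, \eqref{refsol} is immediate.

The \emph{reference noise} with parameters $h>0$ and $\beta\in\cN$, $\beta\le\am$, is given by $z_t=h(\beta/t)^{1/2}$ for $t\le\beta$ and $z_t=0$ otherwise. It has $L(\alpha)=0$ for $\alpha\ge\beta$, and
\begin{equation}\label{refnoise}
\delta^2\asymp h\beta,\qquad L(\alpha)\le Ch(\beta/\alpha)^{1/2},\quad H(\alpha)\ge ch(\beta/\alpha)^{1/2}\quad(\alpha\le\beta).
\end{equation}
So it satisfies $\MC_2(0)$ with a constant independent of $h$ and $\beta$.

\medskip\noindent\emph{Proof of (a).} We set $p_t=p_t^{(0)}+\sum_{l\ge1}p_t^{(l)}$, where $p^{(0)}$ is the reference solution of index $\nu$. This ensures \eqref{R}. The finitely supported blocks $p^{(l)}$ are constructed inductively. Block $l$ depends on $w=2^{-l}$, on a large number $K$, and on a small $s\in\cS$ that lies below all earlier blocks.

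Choose an admissible $a\asymp s^{(1+\mu)/(1+\nu)}$, put $h=Ka^{2\nu}$, and choose $\beta\in\cN$ with $w\beta^{2\mu}\asymp h$. The implied constants do not depend on $l,K,s$. Because $\nu>\mu$, we have
\[ s/a\to0\quad\text{and}\quad\beta/s\to0\qquad\text{as }s\to0\text{ with }l,K\text{ fixed}. \]
In particular, $ws^{2\mu}\ge h$ for small $s$. Define
\[ p^{(l)}_s=ws^{2\mu},\qquad p^{(l)}_t=h\quad\text{for }t\in\cS,\ \beta\le t<s, \]
and $p_t^{(l)}=0$ otherwise. The $l$-th noise vector is the reference noise with parameters $h$ and $\beta$.

By \eqref{geom}, $\sum_tt^{-2\mu}p^{(l)}_t\le w+Ch\beta^{-2\mu}\le C2^{-l}$. Hence $\sum_tt^{-2\mu}p_t\le C$, with a constant that is independent of all choices of $K$ and $s$. This is \eqref{source}.

We estimate the contributions to $\psi(a,\yd)^2$.
\begin{itemize}
\item The reference solution contributes at most $Ca^{2\nu}$.
\item The earlier blocks contribute at most $\Gamma_la^{2\nu}$, where $\Gamma_l=C\sum_{1\le j<l}\sum_tt^{-2\nu}p^{(j)}_t$ does not depend on $K$ or $s$.
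\item Block $l$ and all later blocks lie in $(0,s]$. They contribute at most
\[ Ca^{-2}\sum_{t\le s}t^2p_t\le Ca^{-2}s^{2+2\mu}\le Ca^{2\nu}. \]
\item The noise contributes at most $C\delta^2/a\le CK(\beta/a)a^{2\nu}$, which is below $a^{2\nu}$ for small $s$.
\end{itemize}
Altogether, $\psi(a,\yd)^2\le(C+\Gamma_l)h/K$.

In contrast, $\psi(\alpha,\yd)^2\ge ch$ for all $\alpha\le s$. For $\alpha\le\beta$ this follows from \eqref{refnoise}. For $\beta<\alpha\le s$, the largest element of $(\cS\cap[\beta,s])\cup\{\beta\}$ not exceeding $\alpha$ is at least $c\alpha$, and its weight $p_t$ or $z_t$ is at least $h$.

Now fix $K$ so large that $(C+\Gamma_l)/K<c$. For all small $s$, every minimizer then satisfies $\as>s$, and so
\[ \|\xads-\xd\|^2\ge r_{\as}(s)^2p_s\ge cws^{2\mu}. \]
Up to factors that depend on $l$ and $K$ but not on $s$, we have
\[ \delta^{\frac{2\mu}{2\mu+1}}\asymp h^{1/2}\asymp s^{\frac{\nu(1+\mu)}{1+\nu}},\qquad\text{that is,}\qquad\delta^{\kappa(\mu,\nu)}\asymp s^\mu . \]
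The error is therefore at least $c_l\delta^{\kappa(\mu,\nu)}$, where $c_l>0$ is independent of $s$ and of the later blocks. We complete the step by taking $s$ so small that also $\delta\le1/l$ and $\vartheta(\delta)\le c_l$.

\medskip\noindent\emph{Proof of (b).} Let $\xd$ be the reference solution of index $\mu$. By \eqref{refsol}, it has the required properties. Let $\beta\to0$ in $\cN$ and put $h=\beta^{2\mu}$.

If $\tau=0$, take the reference noise, so that $\delta^2\asymp\beta^{2\mu+1}$. Comparison with an admissible parameter in $[\beta,2\beta]$ gives
\[ c(\as)^{2\mu}\le\psi(\as,\yd)^2\le C(\beta^{2\mu}+\delta^2/\beta)\le C\beta^{2\mu}. \]
Hence $\as\le C\beta$, and the squared error is at least $(1-r_{\as}(\beta))^2z_\beta\ge c\beta^{2\mu}$, as claimed.

If $\tau>0$, choose $\gamma\in\cN$ with $\gamma\asymp\beta^{1+2\tau}$ and an admissible $d\asymp\gamma\beta^{2\tau}$. For small $\beta$ we have $d<\gamma<\beta$. With a number $\varepsilon\in(0,1)$ to be fixed, let
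\[ z_t=\begin{cases}0,&t>\beta,\\ h(\beta/t)^{1/2},&\gamma\le t\le\beta,\\ \varepsilon h\max\{1,(d/t)^{1/2}\},&t<\gamma .\end{cases} \]
Then $\delta^2\asymp h\beta$ and $z_\gamma\asymp h\beta^{-\tau}$. For $\alpha\ge\gamma$ we have $L\le CH$, as for the reference noise. For $\alpha<\gamma$ we have $H(\alpha)\ge c\varepsilon h\max\{1,(d/\alpha)^{1/2}\}$. Since $\cN$ has $O(\log(1/\beta))$ elements between $d$ and $\gamma$,
\[ L(\alpha)\le Ch\beta^{-\tau}+Ch\log(1/\beta)+CH(\alpha)\le Ch\beta^{-\tau}+CH(\alpha). \]
Moreover, $H(H/\delta^2)^\tau\ge c\varepsilon^{1+\tau}h\beta^{-\tau}$ in this range. So $\MC_2(\tau)$ holds with a constant that depends on $\varepsilon$ but not on $\beta$.

Using $k_d(t)\le C\min\{(t/d)^2,d/t\}$ and \eqref{geom}, we find
\[ \psi(d,\yd)^2\le Cd^{2\mu}+Ch\beta^{-\tau}\frac d\gamma+C\varepsilon h=(C\varepsilon+o(1))h\qquad(\beta\to0). \]
For $\alpha\ge\gamma$, however, $\psi(\alpha,\yd)^2\ge ch$. This comes from the noise if $\alpha\le\beta$ and from \eqref{refsol} if $\alpha>\beta$. Here $c$ and $C$ do not depend on $\varepsilon$. Fix $\varepsilon$ with $C\varepsilon<c$. Then $\as<\gamma$ for small $\beta$, and
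\[ \|\xads-\xd\|^2\ge(1-r_{\as}(\gamma))^2z_\gamma\ge c\beta^{2\mu-\tau}\asymp\delta^{\frac{2(2\mu-\tau)}{2\mu+1}} .\qedhere \]
\end{proof}

\begin{remark}
For such operators, none of the exponents in Theorems~\ref{th:main} and~\ref{th:other} can be increased. (If $\nu_0=\infty$, let $\nu\to\infty$ in part (a).) In particular, $\MC_2(\tau)$ and \eqref{S} guarantee convergence if and only if $\tau<2\mu$. Under $\MC_2$, the simple-L method can be as slow as $\delta^{1/2}$ even for $\xd=u_1$.

The exponents in Theorem~\ref{th:ratio} are sharp too. In the examples with $\tau=0$, the coefficient at $t_1$ gives $\|\xad\|\ge c$, and Proposition~\ref{pr:stab} gives $\|\xad\|^2\le C(1+\pls(\alpha,\yd)^2)$. Hence $c\min\{1,\pls(\alpha,\yd)\}\le\plr(\alpha)\le C\pls(\alpha,\yd)$, and the comparisons above apply to $\plr$ with other constants.
\end{remark}

\subsection{Necessity of the noise condition}
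From here on we consider only the simple-L method for Tikhonov regularization. We allow larger spectral gaps and assume that $\log\lambda_{i+1}/\log\lambda_i\to1$. Equivalently, for every $\eta>0$,
\begin{equation}\label{gap}
\lambda_{i+1}\ge c_\eta\lambda_i^{1+\eta}\qquad\text{for all }i.
\end{equation}
Let $e=\delta\xi$ with a fixed unit vector $\xi$, and write $L_\xi,H_\xi$ for the sums formed with $\xi$. We call $\xi$ \emph{polynomially rough} if, for some $p>0$,
\begin{equation}\label{rough}
L_\xi(\alpha)+H_\xi(\alpha)\ge c\alpha^{-p}\qquad\text{for all }\alpha\in(0,\am].
\end{equation}
Every $\xi$ satisfying $\MC_2(0)$ is polynomially rough. Indeed, Proposition~\ref{pr:stab} then gives $-\alpha(V^2)'=2\pls(\alpha,e)^2\ge cV^2$, and integration yields \eqref{rough}.

\begin{theorem}\label{th:iff}
Assume \eqref{gap}, and let $e=\delta\xi$ with a polynomially rough unit vector $\xi$. The following statements are equivalent.
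\begin{itemize}
\item[\rm(i)] For every $\tau>0$, $\xi$ satisfies $\MC_2(\tau)$ with some constant.
\item[\rm(ii)] For every $\xd\ne0$ satisfying \eqref{S} with $0<\mu<\frac12$, minimizers $\as$ exist for small $\delta$, and all of them satisfy
$\|\xads-\xd\|\le C\delta^{6\mu^2/((1+\mu)(2\mu+1))}$.
\item[\rm(iii)] For every $\xd\ne0$ satisfying \eqref{source} with some $\mu>0$, minimizers $\as$ exist for small $\delta$, and $\xads\to\xd$ as $\delta\to0$ for every choice of them.
\end{itemize}
\end{theorem}
\begin{proof}
Statement (i) implies (ii) by Theorem~\ref{th:main} with a positive $\tau$ as in \eqref{taumu}. Statement (ii) implies (iii) because every source condition implies \eqref{S} for some $\mu<\frac12$.

Suppose that (i) fails for some $\tau>0$. Then there are $\alpha_l$, $l\in\mathbb N$, such that $L_l:=L_\xi(\alpha_l)$ and $H_l:=H_\xi(\alpha_l)$ satisfy
\[ L_l>l\,H_l(1+H_l)^\tau . \]
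By \eqref{rough}, $\xi$ has infinitely many nonzero coefficients. So $L_\xi/H_\xi$ is bounded on compact subsets of $(0,\am]$, and $\alpha_l\to0$. Since $H_l\le L_l$, we also have $L_l\ge c\alpha_l^{-p}$. Put
\[ \varepsilon=\frac{\tau}{3(1+\tau)},\qquad\delta_l=L_l^{-1/2},\qquad\theta_l=L_l^{-\varepsilon}\le C\alpha_l^{p\varepsilon}. \]
Then $\delta_l\to0$ and $H_l\le L_l^{1-3\varepsilon}$. For large $l$, \eqref{shift} gives
\begin{equation}\label{dip}
\pls(\theta_l\alpha_l,\delta_l\xi)^2\le L_l^{-1}\big(\theta_l^{-2}H_l+\theta_lL_l\big)\le2\theta_l .
\end{equation}

Fix $\mu>0$ with $2\mu<\min\{1,p\varepsilon\}$. Define $t_j$ as in the proof of Theorem~\ref{th:sharp}, and let $\xd=\sum_j\pm t_j^\mu u_{t_j}$, where the $j$-th sign is that of $\scp{\xi,v_{t_j}}$ (or $+$ if this number is zero). Since $t_{j+1}\le t_j/2$, the bounds \eqref{geom} remain valid. Hence $B(\alpha)\le C\alpha^\mu$, and $\xd$ satisfies a source condition with index $\mu/2$. For $\delta=\delta_l$, \eqref{dip} yields
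\begin{equation}\label{dip2}
\pls(\theta_l\alpha_l,\yd)^2\le C(\theta_l\alpha_l)^{2\mu}+4\theta_l\le C\alpha_l^{2\mu+\zeta},
\end{equation}
where $\zeta=\min\{2\mu p\varepsilon,\,p\varepsilon-2\mu\}>0$.

Next, let $\alpha<t_1$, and let $t_j$ be the largest element of the sequence not exceeding $\alpha$. The next larger eigenvalue exceeds $t_{j-1}/2>\alpha/2$, so $t_j\ge c\alpha^{1+\eta}$ by \eqref{gap}. With a smaller $c$, this also covers $t_1\le\alpha\le\am$. The choice of signs excludes cancellation, and thus
\[ \pls(\alpha,\yd)^2\ge\pls(\alpha,y)^2\ge\tfrac18(t_j/\alpha)^2t_j^{2\mu}\ge c\alpha^{2\mu+3\eta}. \]
Take $\eta=\zeta/4$ and compare with \eqref{dip2}. For large $l$, no $\alpha\ge\alpha_l$ is a minimizer. If a minimizer $\as$ exists, then $\as<\alpha_l$, and \eqref{LH} gives
\[ \|\xads-\xd\|\ge V(\alpha_l)-B(\alpha_l)\ge\tfrac12\delta_lL_l^{1/2}-C\alpha_l^\mu\longrightarrow\tfrac12 . \]
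So (iii) fails.
\end{proof}

\subsection{Severely ill-posed problems}\label{sec:severe}
We finally show that the passage from $\MC_2$ to $\MC_2(\tau)$ admits standard noise models that were excluded before. The second part of the next proposition is a general form of the failure of $\MC_2$ noted in \cite{Ki,HSKR}.

\begin{proposition}\label{pr:severe}\mbox{}
\begin{itemize}
\item[\rm(a)] Assume \eqref{gap} and $\log(1/\lambda_i)/\log i\to\infty$. Let $\xi=\sum_i\gamma_ig_iv_i$, where the $g_i$ are standard normal, $\sum_i\gamma_i^2<\infty$, and $\gamma_i\ge ci^{-b}$ for some $b$. Then, almost surely, $\xi$ satisfies $\MC_2(\tau)$ for every $\tau>0$.
\item[\rm(b)] If $\lambda_{i+1}/\lambda_i\to0$, then no $e\in Y$ satisfies $\MC_2(0)$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Almost surely, $\xi\in Y$ and all $g_i\neq0$. Since $\mathbb P(|g_i|<i^{-2})\le i^{-2}$, the Borel--Cantelli lemma shows that almost surely, for every $\eta>0$,
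\[ \scp{\xi,v_i}^2\ge ci^{-2b-4}\ge c'\lambda_i^\eta\qquad\text{for all }i, \]
with random constants $c,c'>0$. Let $i$ be the first index with $\lambda_i\le\alpha$. Then $\lambda_i\ge c\alpha^{1+\eta}$ by \eqref{gap}, so that
\[ H_\xi(\alpha)\ge\alpha^{-2}\lambda_i\scp{\xi,v_i}^2\ge c\alpha^{(1+\eta)^2-2}. \]
Given $\tau>0$, choose $\eta$ with $(2-(1+\eta)^2)(1+\tau)\ge1$. Then $L_\xi(\alpha)\le\|\xi\|^2/\alpha\le CH_\xi(\alpha)^{1+\tau}$.

(b) Suppose that $L\le C_2H$. Letting $\alpha\uparrow\lambda_i$, we obtain for all $i\ge i_0$, with $i_0$ large,
\[ e_i^2\le C_2\sum_{j>i}\frac{\lambda_j}{\lambda_i}e_j^2\le\frac12\sup_{j\ge i_0}e_j^2 . \]
Hence $e_i=0$ for $i\ge i_0$. Then $H$, and with it $L$, vanishes for small $\alpha$. So all $e_i$ are zero.
\end{proof}

Part (a) applies to $\lambda_i=q^i$, $0<q<1$, where $\MC_2$ fails almost surely for the independent Gaussian noise of \cite[Theorem~3]{KPP}. It also applies to the backward heat equation on $(0,1)$ with Dirichlet conditions and final time $T$, where $\lambda_i=\exp(-2\pi^2Ti^2)$. In both cases, let $e=\delta\xi/\|\xi\|$ with $\xi$ as in (a). By Theorem~\ref{th:main}, almost surely,
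\[ \|\xads-\xd\|=O\Big(\delta^{\frac{6\mu^2}{(1+\mu)(2\mu+1)}}\Big) \]
for every $\xd\ne0$ satisfying \eqref{S} with $\mu<\frac12$. For $\mu=\frac12$ the rate is $O(\delta^{1/2-\varepsilon})$ for every $\varepsilon>0$. One should keep in mind that H\"older source conditions are strong assumptions for such operators.

For the heat equation, part (b) shows that the noise hypothesis of \cite{KR} is never met by noise with a nonzero coefficient. By Proposition~\ref{pr:ratio}, the ratio functional does not even have a minimizer on $(0,\am]$. So the two simplified L-curve methods, which have the same worst-case rates under $\MC_2$, behave differently here.

\section{Conclusion}
Under the hypotheses of Kindermann and Raik and for $\mu\le\frac12$, the simple-L method converges with the exponent $6\mu^2/((1+\mu)(2\mu+1))$. This exponent is exact when the ratios of consecutive singular values are bounded away from zero. For $\mu<\frac12$ it persists under a Muckenhoupt condition whose constant may grow like a small power of the noise amplification. For a fixed, polynomially rough noise direction and spectral gaps restricted by \eqref{gap}, growth slower than every power is exactly what convergence for all nonzero H\"older-smooth solutions requires. Logarithmic source conditions and nonquadratic penalties are not covered by our analysis.

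\begin{thebibliography}{99}
\bibitem{Ba} A.~B. Bakushinskii, \emph{Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion}, USSR Comput. Math. Math. Phys., 24 (1984), pp.~181--182.
\bibitem{BaRe} F.~Bauer and M.~Rei\ss, \emph{Regularization independent of the noise level: an analysis of quasi-optimality}, Inverse Problems, 24 (2008), 055009.
\bibitem{EHN} H.~W. Engl, M.~Hanke, and A.~Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.
\bibitem{HaOL} P.~C. Hansen and D.~P. O'Leary, \emph{The use of the L-curve in the regularization of discrete ill-posed problems}, SIAM J. Sci. Comput., 14 (1993), pp.~1487--1503.
\bibitem{HSKR} S.~Hubmer, E.~Sherina, S.~Kindermann, and K.~Raik, \emph{A numerical comparison of some heuristic stopping rules for nonlinear Landweber iteration}, Electron. Trans. Numer. Anal., 57 (2022), pp.~216--241; arXiv:2205.09831.
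\bibitem{Ja} T.~Jahn, \emph{Noise level free regularisation of general linear inverse problems under unconstrained white noise}, arXiv:2207.05997, 2022.
\bibitem{Ki} S.~Kindermann, \emph{Convergence analysis of minimization-based noise level-free parameter choice rules for linear ill-posed problems}, Electron. Trans. Numer. Anal., 38 (2011), pp.~233--257.
\bibitem{KiNe} S.~Kindermann and A.~Neubauer, \emph{On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization}, Inverse Probl. Imaging, 2 (2008), pp.~291--299.
\bibitem{KPP} S.~Kindermann, S.~Pereverzyev Jr., and A.~Pilipenko, \emph{The quasi-optimality criterion in the linear functional strategy}, Inverse Problems, 34 (2018), 075001; arXiv:1709.09444.
\bibitem{KRweak} S.~Kindermann and K.~Raik, \emph{Heuristic parameter choice rules for Tikhonov regularization with weakly bounded noise}, Numer. Funct. Anal. Optim., 40 (2019); arXiv:1809.06108.
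\bibitem{KR} S.~Kindermann and K.~Raik, \emph{A simplified L-curve method as error estimator}, Electron. Trans. Numer. Anal., 53 (2020), pp.~217--238; arXiv:1908.10140.
\bibitem{Ne} A.~Neubauer, \emph{The convergence of a new heuristic parameter selection criterion for general regularization methods}, Inverse Problems, 24 (2008), 055005.
\bibitem{RaHa} T.~Raus and U.~H\"amarik, \emph{Heuristic parameter choice in Tikhonov method from minimizers of the quasi-optimality function}, arXiv:1708.02149, 2017.
\end{thebibliography}
\end{document}
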